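# Evaluating Many-Body Potentials Efficiently: From $n^k$ to Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast multipole method sums a two-body potential over $n$ particles in nearly linear time. Direct summation of a $k$-body potential takes $n^k$ time, and no comparable general method has been available. We prove that, for every fixed $k$, the energy and all forces can be computed to accuracy $1/\mathrm{poly}(n)$ in deterministic time $n\,\mathrm{polylog}\,n$, for arbitrary points with $O(\log n)$-bit coordinates in fixed dimension. The potential need only be analytic under small relative changes of the separation vectors. It need not be a product of pair kernels. The algorithm combines polynomial approximation with a softmax over spanning trees. We also show that the assumption is tight. Every continuous, semialgebraic, homogeneous, rotation-invariant potential that violates it is as hard to sum as detecting a triangle, or a higher simplex, in a sparse hypergraph.

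# 1 Introduction

Particle simulation spends much of its time on sums over pairs. Tree codes [BH86] and the fast multipole method (FMM) [GR87] reduced this cost from quadratic to nearly linear.

Many interactions involve more than two particles. The standard example is the Axilrod–Teller potential [AT43]

$$F=\frac{1+3\cos\gamma_1\cos\gamma_2\cos\gamma_3}{(r_{12}r_{13}r_{23})^3},\tag{1}$$

where $r_{ab}$ and $\gamma_a$ are the sides and angles of a triangle. Higher-order sums occur in perturbation series for long-range quantum systems [DAK+26].

Lee, Ozakin and Gray [LOG12] began extending the FMM to such sums. Their tree code treats products of pair kernels. They leave open the local expansions that a full FMM needs, and they note that some configurations see almost no speedup. Recent methods treat every order on a lattice, with an exponent that grows with the treewidth of the interaction graph [BR26, DAK+26]. Table 1 compares these results.

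**Table 1.** Prior work and our result.

| Reference | Bodies | Potential | Running time |
|---|---|---|---|
| [GR87] | 2 | Coulomb | nearly linear |
| Matrix products of [GH03] | 3 | product form | nearly linear, for suitable cluster trees |
| [LOG12] | mainly 3 | product form | input dependent |
| [BR26, DAK+26] | any $k$ | product form, on a lattice | exponent grows with treewidth |
| Ours (Theorem 4.1) | any $k$ | any regular potential | nearly linear |

A similar cubic sum appears in tensor attention. Cao, Liang, Shi and Song [CLSS24], building on [AS24], compute its gradient in almost linear time. They replace the softmax by a polynomial, carry the resulting factored form through entrywise products, and contract one mode at a time. Their method needs bounded entries, whereas potentials blow up at collisions. This leads to our question:

> *Which many-body potentials admit nearly linear time computation of energies and forces?*

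**We make three contributions.**

- We show that the low-rank format of tensor attention needs $\Omega(n^{k/2})$ terms here for even $k$ (Proposition 3.3), and we replace it by tree tensors.
- We approximate every regular potential by polylogarithmically many tree tensors. This gives a nearly linear time algorithm for every $k$ (Theorem 4.1).
- We prove that every continuous algebraic potential that is not regular encodes a cyclic join query (Theorem 5.3). Under Hypothesis 5.1, this answers the question for the whole class (Corollary 5.4).

**Roadmap.** Section 2 defines the problem and Section 3 introduces tree tensors. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 concludes. Full proofs are in the appendix.

# 2 Preliminary

**Basic notations.** The integer $k\ge2$ is constant. A configuration is a tuple $x=(x_1,\dots,x_k)$ of points of $\mathbb R^d$, or of $\mathbb C^d$ when stated. We identify translates, so configurations form a space of dimension $D=d(k-1)$. For a pair $e=ab$ with $a<b$, write $x_e=x_a-x_b$ and $r_e(x)=\|x_e\|$. Let $\mathcal C$ be the set of real configurations with all $r_e>0$. For $x\in\mathcal C$, put

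$$\|u\|_x=\max_e\frac{\|u_e\|}{r_e(x)},\qquad U_\theta(x)=\{z\text{ complex}:\|z-x\|_x<\theta\}.$$

**Tree related notations.** A spanning tree $T$ on $[k]$ is a *$\lambda$-tree* of $x\in\mathcal C$ if $r_e\le\lambda r_{ab}$ whenever $e$ lies on the $T$-path from $a$ to $b$. A minimum spanning tree is a 1-tree. Summing along the paths of a $\lambda$-tree gives

$$\|u\|_x\le\lambda k\max_{e\in T}\|u_e\|/r_e(x).\tag{2}$$

## 2.1 Definition of Regular Potentials

A *potential* is a function $F:\mathcal C\to\mathbb R$, extended by zero outside $\mathcal C$.

**Definition 2.1 (Regular potential).** Let $0<\theta\le1/(20k)$. We call $F$ *$\theta$-regular* if, for every $x\in\mathcal C$, it agrees on the real points of $U_\theta(x)$ with a bounded holomorphic function on $U_\theta(x)$. The *envelope* $\Phi(x)$ is the supremum of that function's modulus, and $\Phi=0$ outside $\mathcal C$. We call $F$ *regular* if it is $\theta$-regular for some $\theta$.

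For $k=2$ this is the usual asymptotic smoothness condition of the FMM literature. For $z\in U_\theta(x)$ we have

$$|z_e^\top z_e/r_e(x)^2-1|\le3\theta.\tag{3}$$

Hence powers and logarithms of distances, and of sums of distances, are regular. So are polynomials in these functions and the coordinates of the $x_e$. Examples are $1/(r_{12}+r_{13}+r_{23})$ and (1). The latter has $\Phi=O((r_{12}r_{13}r_{23})^{-3})$.

**Definition 2.2 (Algebraic potential).** We call $F$ *algebraic* if its graph is semialgebraic over $\mathbb Q$, it is invariant under $SO(d)$, and $F(tx)=t^\sigma F(x)$ for some $\sigma$ and all $t>0$.

## 2.2 Key Definitions of Many-Body Summation

The input consists of points $p_1,\dots,p_n\in\mathbb R^d$ and charges $q^{(1)},\dots,q^{(k)}\in[-1,1]^n$. Coordinates are multiples of $2^{-B}$ of magnitude at most $2^B$, where $B\ge1$. For $\mathbf i\in[n]^k$, let $p_{\mathbf i}=(p_{i_1},\dots,p_{i_k})$ and $q_{\mathbf i}=\prod_aq^{(a)}_{i_a}$. The *marginals* and the *energy* are

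$$S_{a,j}(F)=\sum_{\mathbf i:\,i_a=j}q_{\mathbf i}F(p_{\mathbf i}),\qquad E=\sum_jS_{1,j}(F).$$

**Definition 2.3 (Approximate many-body summation).** Given $\epsilon\le1/2$, output every $S_{a,j}(F)$ with error at most $\epsilon\sum_{\mathbf i:\,i_a=j}|q_{\mathbf i}|\Phi(p_{\mathbf i})$.

This task also yields the forces. For distinct points, $\nabla_{p_j}E=\sum_aS_{a,j}(\nabla_aF)$. By Cauchy's estimate, each component of $\nabla_aF$ is $(\theta/2)$-regular with envelope at most $2\Phi/(\theta\min_{b\ne a}r_{ab})$.

# 3 Exact Tree Tensor Contraction and Complexity

**Definition 3.1 (Tree tensor).** Given a spanning tree $T$ on $[k]$ and $n\times n$ matrices $K_e$, the associated tree tensor has entries $\prod_{e=ab\in T}K_e(i_a,i_b)$.

**Lemma 3.2.** All marginals of a tree tensor can be computed with $O(1)$ matrix-vector products involving the $K_e$ and $K_e^\top$, and $O(n)$ further operations.

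*Proof.* Root $T$ at $a$ and write $K_{ba}=K_{ab}^\top$. Working up from the leaves, let $v_b$ be the entrywise product of $q^{(b)}$ and the vectors $K_{bb'}v_{b'}$ over the children $b'$ of $b$. By induction, $v_b(j)$ is the sum over the subtree of $b$ with $i_b=j$. Thus $v_a$ is the $a$-th marginal. ∎

This extends the contraction of [CLSS24], which turns a sum over two modes into an entrywise product of two separate sums. That work uses sums of rank-one tensors. They do not suffice here.

**Proposition 3.3.** Let $k$ be even, $k\mid n$, and $F=\prod_er_e^{-1}$. There are $n$ points on a line, with $B=O(\log n)$, such that every tensor within relative error $1/2$ of $F(p_{\mathbf i})$ in each entry has rank at least $(n/k)^{k/2}$.

*Proof.* Take the points $j$ and $j+\eta$ for $j\in[n/2]$, where $\eta$ is the largest power of two below $n^{-3k^2}$. Split $[n/2]$ into $k/2$ equal groups. Let $u,u'$ each select one element per group, and consider the matrix
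$$F(u_1,\dots,u_{k/2},u'_1+\eta,\dots,u'_{k/2}+\eta).$$
Its diagonal entries are at least $\eta^{-k/2}n^{-k^2}$. Its other entries are at most $\eta^{1-k/2}2^{k^2}$. It stays strictly diagonally dominant after the perturbation, so it has full rank. It is a submatrix of a flattening of the tensor. ∎

# 4 Fast Many-Body Force Computation

**Algorithm 1.** Nearly linear time many-body summation.

1. Group the points into dyadic cells. This implicitly gives each pair a *type*, which approximates its separation vector (Lemma D.2).
2. For each spanning tree $T$ and each assignment of types to its edges:
   - (a) Discard the assignment unless $T$ is nearly a minimum spanning tree of the resulting configuration (Lemma D.3).
   - (b) Approximate $\chi_TF$ by a polynomial in the edge vectors (Lemmas D.1 and D.4).
   - (c) Contract the tree tensor of each monomial (Lemma 3.2).
3. Return the sum of the results.

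## 4.1 Main Results for Fast Force Computation

**Theorem 4.1 (Main result, informal version of Theorem D.5).** Let $F$ be $\theta$-regular for a constant $\theta$, and let $B=O(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$. Using only evaluations of $F$ at real configurations, Algorithm 1 solves approximate many-body summation in time $n\,\mathrm{polylog}\,n$ for fixed $d$, and in time $n^{1+o(1)}$ for $d=o(\log n)$.

*Proof sketch.* The full proof is in Appendix D. By (2), a small relative change in the edges of a nearly minimum spanning tree is a small relative change in every pair. So $F$ is locally close to a polynomial in those edges, and each monomial is a tree tensor. It remains to divide each configuration among the trees.

## 4.2 Spanning Tree Analysis Techniques

The indicator that $T$ is the minimum spanning tree depends discontinuously on edges outside $T$, so we cannot expand it. We use a softmax over trees and sharpen it by a polynomial.

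**Lemma 4.2 (Informal version of Lemma D.1).** There are regular weights $\chi_T$ with $\sum_T\chi_T=1$. Their envelopes are at most $\mathrm{poly}(1/\epsilon)$, and $\chi_T\le\epsilon$ unless $T$ is an $O(1)$-tree.

A Taylor polynomial of degree $O(\log(1/\epsilon))$ absorbs this envelope. After the expansion, no factor involves an edge outside $T$.

# 5 Many-Body Complexity Lower Bound

Here $d$ is constant, and time is measured on a randomized word RAM.

## 5.1 Simplex Detection and Cyclic Queries

The problem $\mathsf{Simplex}_j$ asks whether a $(j-1)$-uniform hypergraph with $n$ edges has $j$ vertices all of whose $(j-1)$-subsets are edges.

**Hypothesis 5.1.** For no $j\ge3$ can $\mathsf{Simplex}_j$ be solved in time $n^{1+o(1)}$.

The case $j=3$ is the Triangle Hypothesis (see [Men25]), and it is the only case needed for three-body potentials. The stronger conjecture that brute force is optimal for hypercliques has been refuted [Fis26, ALP+26], and we do not use it. Hypothesis 5.1 excludes only almost linear time, and we know of no algorithm that contradicts it.

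A *query* specifies a set of variables for each of $k$ relations. Given the relations, it asks for one row from each such that the rows agree on shared variables. It is *acyclic* if there is a tree on $[k]$ in which the relations containing any given variable form a connected set. Otherwise it is *cyclic*.

**Lemma 5.2 ([BB13]; see [Men25, Section 3.1]).** For every cyclic query with $k$ relations, there is $j\in\{3,\dots,k\}$ such that $\mathsf{Simplex}_j$ reduces in nearly linear time to deciding the query on $O(n)$ rows.

## 5.2 Main Result for Hardness

**Theorem 5.3 (Informal version of Theorem E.4).** Let $F$ be algebraic and not almost everywhere equal to a regular potential. For some $j\in\{3,\dots,k\}$, $\mathsf{Simplex}_j$ reduces to $O(1)$ energy computations for $F$ on $O(n)$ points.

This reduction is unconditional.

**Corollary 5.4 (Dichotomy).** Let $F$ be algebraic and continuous on $\mathcal C$. Consider computing the energy of $O(\log n)$-bit inputs to additive error $1/\mathrm{poly}(n)$.

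- If $F$ is regular, this takes deterministic time $n\,\mathrm{polylog}\,n$, and so does computing all forces.
- Otherwise, Hypothesis 5.1 rules out time $n^{1+o(1)}$.

In the plane, for example, the inverse perimeter and the squared Menger curvature of a triangle are easy to sum. Its area, its diameter and its unsquared Menger curvature are hard.

# 6 Discussion and Conclusion

We extended fast multipole summation to regular potentials of every fixed order. Under Hypothesis 5.1, no other continuous algebraic potential admits such a method. The algorithm's constants and logarithmic exponents are large, and we have not implemented it. Reducing them, and removing the dependence on $B$, remain open.

# Appendix

**Roadmap.** Appendix A separates new ideas from borrowed ones, and Appendix B covers related work. Appendix C collects background facts. Appendices D and E prove the upper and lower bounds.

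# A Further Discussion

**Technical novelty over previous works.** From [AS24, CLSS24] we take the plan of approximating by a polynomial and contracting in factored form. Several other ingredients have precedents:

- Lemma 3.2 is message passing, as in [Yan81].
- Our types form a well-separated pair decomposition [CK95].
- Splitting a many-point integrand by minimum spanning trees is familiar from Hepp sectors in field theory [RW14].
- Encoding simplices as copies of a point pattern reverses a device of additive combinatorics [FR02]. See also [JV16].

The new steps are the analytic partition over trees, which removes all non-tree edges, and the argument that turns any failure of regularity into a cyclic query.

# B Related Work

**Fast summation.** When a three-body potential is a sum of products of pair kernels, as (1) is, its energy is a sum of traces of triple matrix products. Hierarchical matrix arithmetic [GH03] therefore applies under its usual geometric assumptions, and we do not claim that special case as new. A product over all six pairs of four bodies has no such matrix product form. For periodic lattices, see [BB25, BR26].

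**Polynomial methods.** The dichotomies of [ACSS20] concern two-body kernels in growing dimension. The poly-attention framework [CPA26] treats general interaction structures with bounded entries and singles out trees as an efficient case.

# C Semialgebraic Background

We write $Z(Q)$ for the complex zero set of a polynomial $Q$.

**Fact C.1 (See [BCR98]).**

1. First-order definable sets over $\mathbb R$ are semialgebraic, and nonempty semialgebraic families have semialgebraic selections. Lying in the same connected component of a fibre is a semialgebraic relation. These statements also hold with real algebraic coefficients.
2. A semialgebraic function of $\eta\to0^+$ is eventually zero or is asymptotic to $c\eta^\gamma$ with $c\ne0$.
3. Let $f$ be semialgebraic on an open set. There are a polynomial $\Pi(x,w)$ and a nonzero polynomial $Q(x)$, divisible by the leading coefficient and the discriminant of $\Pi$ in $w$, such that off $Z(Q)$ the function $f$ is continuous and $\Pi(x,f(x))=0$.

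In Part 3, $f$ continues holomorphically over any complex disc or ball that has a real center and avoids $Z(Q)$. Cauchy's bound on roots gives, for a constant $C$,

$$|f(z)|\le(2+\|z\|)^C/|Q(z)|.\tag{4}$$

**Fact C.2 ([BG73]).** Let $P\ne0$ be a real polynomial of degree at most $g$, and let $x$ be uniform in a convex body $V\subset\mathbb R^r$. Then $\Pr[|P(x)|\le t\sup_V|P|]\le4rt^{1/g}$.

We also use that a fixed $Q\ne0$ has supremum $\Omega(\varrho^{\deg Q})$ on every ball of radius $\varrho\le1$. This holds because its top-degree part is unchanged by translation.

**Lemma C.3.** Let $Y_\eta$ be a semialgebraic family of subsets of a fixed bounded set. Either $\liminf_{\eta\to0}\mathrm{vol}(Y_\eta)>0$, or $\mathrm{vol}(Y_\eta)\le\eta^\gamma$ for some $\gamma>0$ and all small $\eta$.

*Proof.* The inradius of $Y_\eta$ is semialgebraic in $\eta$. If it is bounded below, the first case holds. Otherwise it is $O(\eta^{\gamma'})$ with $\gamma'>0$.

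Let $P_\eta$ be the product of those defining polynomials of $Y_\eta$ that do not vanish identically at this $\eta$. It has bounded degree and vanishes on the boundary of $Y_\eta$. Normalize it to have supremum 1 on a fixed large ball. Then $|P_\eta|=O(\eta^{\gamma'})$ on $Y_\eta$, and Fact C.2 applies. ∎

# D Acceleration via the Polynomial Method

Let $J=k^{k-2}$ be the number of spanning trees on $[k]$. Set

$$\lambda=\sqrt{2J},\quad R=\lceil13\lambda k/\theta\rceil,\quad m=\lceil2J^2\ln(J/\epsilon)\rceil,\quad g=m+\lceil\log_2(2J/\epsilon)\rceil.$$

Also let $N=\binom{D+g}{g}$ and $N_1=\binom{d+g}{g}$.

## D.1 Softmax over spanning trees: key step

Define

$$w_T(z)=\prod_{e\in T}(z_e^\top z_e)^{-1},\qquad\pi_T=\frac{w_T}{\sum_{T'}w_{T'}},\qquad\chi_T=\sum\pi_{T_1}\cdots\pi_{T_m}.$$

The last sum is over sequences in which $T$ is the most frequent tree, with ties broken by a fixed order. Grouping sequences by their frequencies evaluates $\chi_T$ from $\pi$ in $m^{O(1)}$ operations.

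**Lemma D.1 (Formal version of Lemma 4.2).** For every $x\in\mathcal C$:

- **Part 1.** $\chi_T(x)\ge0$ and $\sum_T\chi_T(x)=1$.
- **Part 2.** $\chi_T$ is holomorphic on $U_\theta(x)$, with $|\chi_T|\le2^m$.
- **Part 3.** If $T$ is not a $\lambda$-tree of $x$, then $\chi_T(x)\le\epsilon/J$.

*Proof of Part 1.* The value $\chi_T(x)$ is the probability that $T$ wins a plurality vote among $m$ independent samples from $\pi(x)$.

*Proof of Part 2.* By (3), $|w_T(z)/w_T(x)-1|\le(1-3\theta)^{-k}-1\le1/3$. So the denominator of $\pi_T$ does not vanish, and $\sum_T|\pi_T(z)|\le(4/3)/(2/3)=2$. The bound follows by taking the $m$-th power.

*Proof of Part 3.* Some edge $e$ on the path from some $a$ to $b$ has $r_e>\lambda r_{ab}$. The tree $T-e+ab$ then has weight above $\lambda^2w_T$, so $\pi_T<1/(2J)$. To win, $T$ needs at least $m/J$ votes. By Hoeffding's inequality, this has probability at most $e^{-m/(2J^2)}\le\epsilon/J$. ∎

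## D.2 Fast computation with edge matrices

Let $\delta_\ell(i,j)=\lfloor p_i/2^\ell\rfloor-\lfloor p_j/2^\ell\rfloor\in\mathbb Z^d$. If $p_i\ne p_j$, the *type* of $(i,j)$ is $(\ell,\delta_\ell)$, where $\ell$ is the largest integer with $\|\delta_\ell\|\ge R\sqrt d$. With braces denoting fractional parts,

$$p_i-p_j=2^\ell(\delta_\ell+y(i,j)),\qquad y(i,j)=\{p_i/2^\ell\}-\{p_j/2^\ell\}\in(-1,1)^d.$$

For a type $\tau$ and a multi-index $\mu$, let $K_{\tau,\mu}(i,j)=y(i,j)^\mu$ if $(i,j)$ has type $\tau$, and zero otherwise.

**Lemma D.2.** All types lie in an explicit set of size $2^{O(d)}B$. After $2^{O(d)}Bn(\log n+N_1)$ preprocessing operations, every $K_{\tau,\mu}$ with $|\mu|\le g$, and its transpose, can be applied in $O(nN_1)$ operations.

*Proof.* We have $\delta_\ell-2\delta_{\ell+1}\in\{-1,0,1\}^d$. So a type has $\|\delta\|\le(2R+1)\sqrt d$, and hence $\|\delta\|_1\le(2R+1)d$. There are $2^{O(d)}$ such integer vectors. Moreover,

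$$(R-1)\sqrt d\,2^\ell\le\|p_i-p_j\|\le(2R+2)\sqrt d\,2^\ell,\tag{5}$$

which leaves $O(B+\log d)$ values of $\ell$.

The same recurrence shows that a norm below $R\sqrt d$ stays below it at all coarser levels. So having type $(\ell,\delta)$ is decided at levels $\ell$ and $\ell+1$, and depends only on the two level-$\ell$ cells.

For fixed $\delta$, each cell has at most one partner, which we find by sorting. Thus $K_{\tau,\mu}$ consists of blocks with disjoint rows and disjoint columns. The binomial theorem factors each block explicitly with rank at most $N_1$, using precomputed monomials of the fractional parts. ∎

## D.3 Polynomial approximation along a tree

Fix $T$ and types $\tau_e=(\ell_e,\delta_e)$ for $e\in T$. For $y\in(\mathbb C^d)^T$, let $z(y)$ be the configuration with $z(y)_e=2^{\ell_e}(\delta_e+y_e)$ for $e\in T$. Put $c=z(0)$. We *keep* $(T,\tau)$ if $c\in\mathcal C$ and $T$ is a $2\lambda$-tree of $c$.

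**Lemma D.3.** Let $x=z(y_0)$ with $y_0$ real and $\|y_0\|_\infty\le1$.

- **Part 1.** If $(T,\tau)$ is kept, then $x\in\mathcal C$, and $z(y)\in U_\theta(x)$ whenever $\|y\|_\infty\le2$.
- **Part 2.** If $x\in\mathcal C$ and $T$ is a $\lambda$-tree of $x$, then $(T,\tau)$ is kept.

*Proof of Part 1.* Since $\|\delta_e\|\ge R\sqrt d$, Eq. (2) gives $\|z(y)-c\|_c\le2\lambda k\|y\|_\infty/R$. In particular $\|x-c\|_c\le1/2$. So $x\in\mathcal C$ and $\|\cdot\|_x\le2\|\cdot\|_c$. Therefore $\|z(y)-x\|_x\le12\lambda k/R<\theta$.

*Proof of Part 2.* As in (5), $r_e(x)\ge(R-1)\sqrt d\,2^{\ell_e}$ for $e\in T$. Eq. (2) then gives $\|c-x\|_x\le\lambda k/(R-1)\le1/3$. Every ratio $r_{ab}(c)/r_{ab}(x)$ thus lies in $[2/3,4/3]$. ∎

**Lemma D.4.** Let $\varphi$ be holomorphic near the polydisc $\{y\in\mathbb C^D:\|y\|_\infty\le2\}$ and bounded on it by $K$. From $N$ values of $\varphi$ at real points and $N^{O(1)}$ operations, we can find a polynomial $P$ of degree at most $g$ with $|\varphi-P|\le2^{1-g}K$ on $\|y\|_\infty\le1$.

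*Proof.* By Cauchy's estimate along lines, the degree-$j$ homogeneous part of $\varphi$ is at most $2^{-j}K$ on the unit polydisc. Truncation at degree $g$ therefore costs $2^{-g}K$.

Let $s=2^{-g}/(2gN)$. Replace each Taylor coefficient by the forward difference quotient $\Delta_s^\mu\varphi(0)/(\mu!s^{|\mu|})$. These quotients use only the points $s\nu$ with $|\nu|\le g$.

Each quotient is an average of $\partial^\mu\varphi/\mu!$ over points with $\|y\|_\infty\le gs$. That function is bounded by $K$ on the unit polydisc. By the Schwarz lemma, each coefficient changes by at most $2Kgs$, for a total of $2^{-g}K$. ∎

## D.4 Summation in nearly linear time

**Theorem D.5 (Formal version of Theorem 4.1).** Let $F$ be $\theta$-regular, with $k$ and $\theta$ constant. There is a sum $\widetilde F$ of $2^{O(d)}B^{k-1}N$ tree tensors such that

$$|\widetilde F_{\mathbf i}-F(p_{\mathbf i})|\le\epsilon\,\Phi(p_{\mathbf i})\qquad\text{for all }\mathbf i\in[n]^k.$$

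Its marginals can be computed deterministically with $2^{O(d)}B^{k-1}N$ evaluations of $F$ and

$$2^{O(d)}B^{k-1}\big(nNN_1+n\log n+N^{O(1)}\big)$$

arithmetic operations.

*Proof.* For each kept $(T,\tau)$, apply Lemma D.4 to $\varphi(y)=\chi_T(z(y))F(z(y))$. Write the result as $\sum_\mu\gamma_{T,\tau,\mu}\prod_ey_e^{\mu_e}$, and define

$$\widetilde F_{\mathbf i}=\sum_{(T,\tau)\text{ kept}}\ \sum_{|\mu|\le g}\gamma_{T,\tau,\mu}\prod_{e=ab\in T}K_{\tau_e,\mu_e}(i_a,i_b).$$

Let $x=p_{\mathbf i}$. For each $T$, only the actual edge types of $\mathbf i$ can contribute. If $x\notin\mathcal C$, no kept pair contributes, by Lemma D.3 Part 1, and $\widetilde F_{\mathbf i}=0$. Otherwise, compare the contribution of $T$ with $\chi_T(x)F(x)$.

- If the pair is kept, then $|\varphi|\le2^m\Phi(x)$ on the polydisc, by Lemma D.3 Part 1 and Lemma D.1 Part 2. The error is at most $2^{1+m-g}\Phi(x)\le\epsilon\Phi(x)/J$.
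- If it is not kept, then $T$ is not a $\lambda$-tree of $x$, by Lemma D.3 Part 2. The error is at most $\epsilon\Phi(x)/J$, by Lemma D.1 Part 3.

Summing over the $J$ trees proves the error bound. Lemmas 3.2 and D.2 give the running time. ∎

For fixed $d$, we have $NN_1=O(\log^{dk}(1/\epsilon))$. For $d=o(\log n)$ and $g=O(\log n)$, we have $N\le(e(D+g)/D)^D=n^{o(1)}$. This gives Theorem 4.1.

**Remark D.6 (Bit complexity).** In the setting of Theorem 4.1, suppose that the charges have $O(\log n)$ bits, that $\Phi(p_{\mathbf i})\le\mathrm{poly}(n)$, and that $F$ can be evaluated to $t$ bits in time $\mathrm{poly}(t,d)$. The difference quotients amplify errors by at most $(2/s)^g=2^{\mathrm{polylog}\,n}$, so polylogarithmic precision suffices for the coefficients. The contractions are then exact computations on numbers with polylogarithmically many bits. Hence the same time bounds hold in bit operations, with additive error $1/\mathrm{poly}(n)$.

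# E Hardness

Until the end of Theorem E.4, $F$ is algebraic and not almost everywhere equal to a regular potential. Let $\Pi,Q$ be given by Fact C.1 for $F$ on $\mathbb R^D$. Let $\mathbb B$ be the open unit ball of $\mathbb R^D$, and write

$$\Delta_h^Mf(y)=\sum_{l=0}^M(-1)^{M-l}\binom Mlf(y+lh).$$

## E.1 Tools for the lower bound

We first find a configuration near which differences of every order detect the failure of regularity.

**Lemma E.1.** There are a semialgebraic curve $c=c(\eta)\in\mathcal C$ with real algebraic coefficients, a tree $T$, and an integer $s_0$ with the following properties. For small $\eta>0$, $T$ is a minimum spanning tree of $c$. Define the linear map $L$ by $(Ly)_e=r_e(c)y_e$ for $e\in T$, and let $f_\eta(y)=F(c+\eta^3Ly)$. Then, for every $M\ge2$ and independent uniform $y,h\in\mathbb B$,

$$\liminf_{\eta\to0}\Pr\big[|\Delta_h^Mf_\eta(y)|\ge\eta^{s_0}\big]>0.$$

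*Proof.* **Step 1: the radius of analyticity.** Let $\rho(x)$ be the supremum of those $\theta\le1/(20k)$ for which some holomorphic function on $U_\theta(x)$ equals $F$ at almost every real point. Set $\rho(x)=0$ if there is none.

Over the connected set $U_\theta(x)\setminus Z(Q)$, the roots of $\Pi$ form a finite covering. By Riemann's extension theorem, the required function exists exactly when some component of the covering is the graph of a function that equals $F$ at real points and is bounded near each point of $U_\theta(x)$. So $\rho$ is semialgebraic, by Fact C.1.

Also $\inf\rho=0$. Otherwise the local extensions would agree on real overlaps and define a regular potential equal to $F$ almost everywhere.

**Step 2: the curve.** The set $S=\{\rho=0\}$ is closed in $\mathcal C$ and contained in $Z(Q)$. Off $S$, the function $F$ is almost everywhere equal to a real-analytic function.

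If $S\ne\emptyset$, take a constant $c\in S$, with algebraic coordinates, near which $S$ is a $C^1$ submanifold. If $S=\emptyset$, select $c(\eta)$ semialgebraically with $\rho(c)<\eta^4$. In both cases $\rho(c)<\eta^4$.

By Fact C.1, one tree $T$ is minimum for all small $\eta$, and all distances in $c$ lie between two fixed powers of $\eta$. By (2),

$$\|y\|/\sqrt k\le\|Ly\|_c\le k\|y\|.\tag{6}$$

**Step 3: expansion in $\eta$.** Apply Fact C.1 to $(\eta,y)\mapsto f_\eta(y)$. We obtain $\Pi_1$ and $Q_1=\eta^\nu(Q_0(y)+O(\eta))$ with $Q_0\ne0$.

Near any complex $y\notin Z(Q_0)$, and for small complex $\eta\ne0$, the roots of $\Pi_1$ are distinct and are $O(|\eta|^{-\nu})$. They are therefore convergent Laurent series in $\eta^{1/u}$ with holomorphic coefficients, where $u=(\deg_w\Pi_1)!$. Hence

$$f_\eta(y)=\sum_{j\ge-\nu u}\varphi_j(y)\eta^{j/u}\tag{7}$$

for each $y\in\mathbb B\setminus Z(Q_0)$ and all $\eta$ small enough in terms of $y$. Each $\varphi_j$ is real-analytic on that set.

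**Step 4: some $\varphi_j$ is not a polynomial.** Suppose all are polynomials. Then the series (7) is a formal root of $\Pi_1$ for all complex $y$. Near each $y\notin Z(Q_0)$ it must be one of the convergent roots. So its coefficients grow at most exponentially there, locally uniformly.

Around any other point, choose a circle in a complex line that avoids $Z(Q_0)$. The maximum principle on parallel discs gives such a bound near that point too. By compactness, for all small $\eta$ the series converges to a holomorphic function $\psi_\eta$ on the complex unit ball.

By (7), $\psi_\eta=f_\eta$ on a fraction $1-o(1)$ of $\mathbb B$. The preimage of $S$ in $\mathbb B$ is either empty or converges in $C^1$ to a proper linear subspace. Its complement thus has at most two components, each with at least a third of the volume. The identity theorem on each component gives $\psi_\eta=f_\eta$ almost everywhere. Then (6) gives $\rho(c)\ge\eta^3/\sqrt k$, contradicting Step 2.

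**Step 5: differences.** Fix a $\varphi_j$ that is not a polynomial. Suppose that $\Delta_h^M\varphi_j(y)=0$ for almost all $(y,h)$ with $y,y+Mh\in\mathbb B$. Letting $h\to0$ shows that $\varphi_j$ equals a polynomial $P$ of degree below $M$ on a small ball.

If $\varphi_j=P$ almost everywhere on a convex open set, the difference relation extends this equality, within $\mathbb B$, to the dilate of that set by $M/(M-1)$ about an interior point. Iterating gives $\varphi_j=P$ almost everywhere on $\mathbb B$, a contradiction.

So on a set of $(y,h)$ of positive measure, the series for $\Delta_h^Mf_\eta(y)$ has a nonzero coefficient at $\eta^{j/u}$. Any positive integer $s_0>j/u$ works, independently of $M$. ∎

Next we perturb $c$ by small rotations and dilations of subsets of the bodies. Let $\mathcal A$ consist of the identity and the standard basis of skew-symmetric $d\times d$ matrices.

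A *pattern* $\mathcal P$ assigns a partition of $[k]\setminus\{o\}$ to each $A\in\mathcal A$ and $o\in[k]$. Its *variables* are the triples $v=(A,o,W)$, where $W$ is a block of the corresponding partition. Their number $|\mathcal P|$ is at most $r_0=|\mathcal A|k^2$. The pattern defines a query in which relation $a$ contains $v$ exactly when $a\in W$.

Let $(w_v)_a=A(c_a-c_o)$ for $a\in W$, and zero otherwise. Define

$$X(t)=c+\eta^2\sum_vt_vw_v,\qquad G_{\mathcal P}=\sum_{l=0}^M(-1)^{M-l}\binom MlF\big(X(t)+\eta^3L(y+lh)\big).$$

Here $t\in[-1,1]^{|\mathcal P|}$ and $y,h\in\mathbb B$ are independent and uniform. Call $\mathcal P$ *active* if

$$\liminf_{\eta\to0}\Pr[|G_{\mathcal P}|\ge\eta^{s_0+|\mathcal P|}]>0.$$

**Lemma E.2.** For every $M\ge2$, the pattern whose partitions each have one block is active.

*Proof.* Up to translation, $X(t)=(I+\eta^2\bar A)c$ with $\bar A=\sum_{A,o}t_{A,o}A$. The matrix $H=\exp(\eta^2\bar A)$ is a rotation times a scalar $\alpha=1+O(\eta^2)$.

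Since $H^{-1}(I+\eta^2\bar A)=I+O(\eta^4)$, we have $H^{-1}X(t)=c+\eta^3Ly_0$, where $y_0=O(\eta)$ depends only on $t$ and $\eta$. Matrices acting on each edge commute with $L$. The symmetries of $F$ therefore give

$$G_{\mathcal P}=\alpha^\sigma\,\Delta^M_{H^{-1}h}f_\eta(H^{-1}y+y_0).$$

For each $t$, the law of $(H^{-1}y+y_0,H^{-1}h)$ is within total variation $O(\eta)$ of that of $(y,h)$. The claim follows from Lemma E.1. ∎

**Lemma E.3.** If $M$ is a large enough constant, no pattern with an acyclic query is active.

*Proof.* Let $T'$ be a tree in which every block is connected. Take an edge $ab$ of $T'$, and let $Y$ be the side of $T'-ab$ containing $b$.

Blocks for $(A,a)$ avoid $a$, so $Y$ is a union of them. Likewise, $Y\setminus\{b\}$ is a union of blocks for $(A,b)$. Subtracting the two corresponding sums of vectors $w_v$ gives the vector equal to $A(c_b-c_a)$ on $Y$ and zero elsewhere.

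For a unit vector $\xi$ and any vector $\xi'$, the matrix $\langle\xi,\xi'\rangle I+\xi'\xi^\top-\xi\xi'^\top$ lies in the span of $\mathcal A$ and maps $\xi$ to $\xi'$. So any translation of $Y$ by a vector of length $O(r_{ab}(c))$ is a combination of the $w_v$ with bounded coefficients.

Every displacement is a sum of such translations over the edges of $T'$. By (6), there is a real linear map $\Lambda$ of norm $O(1)$ with

$$X(t)+\eta^3Ly=X(t+\eta\Lambda y).\tag{8}$$

Let $P(t)=Q(X(t))$, and let $K$ be the supremum of $|P|$ on the cube. By (8), the image of the cube contains a ball of radius $\eta^{O(1)}$. Hence $K\ge\eta^{C_1}$ for a constant $C_1$. By Fact C.2, $|P(t)|\ge\eta^{1/4}K$ with probability $1-o(1)$.

Since $P$ has bounded degree, its gradient is $O(K)$ on the complex polydisc of radius 2. On the above event, for all complex $|\zeta|\le\eta^{-1/2}$,

$$|P(t+\eta\Lambda(y+\zeta h))|\ge\eta^{1/4}K-O(\eta^{1/2}K)\ge\eta^{1/4}K/2.$$

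By (4) and (8), the function $\zeta\mapsto F(X(t)+\eta^3L(y+\zeta h))$ extends holomorphically to this disc. It is bounded there by $\eta^{-C_2}$, where $C_2$ does not depend on $M$.

Now $G_{\mathcal P}$ is an average of its $M$-th derivative over $[0,M]$. Cauchy's estimate gives $|G_{\mathcal P}|=O(\eta^{M/2-C_2})$. It suffices to take $M/2-C_2>s_0+r_0$. ∎

## E.2 Main result for the lower bound

**Theorem E.4 (Formal version of Theorem 5.3).** There are $j\in\{3,\dots,k\}$ and a constant $C$ such that $\mathsf{Simplex}_j$ on $n$ edges can be solved with bounded error in time $n\,\mathrm{polylog}\,n$, plus $O(1)$ energy computations for $F$. Each computation has $O(n)$ points, $B\le C\log n$, charges in $\{-1,0,1\}$, and additive error $n^{-C}$.

*Proof.* **Step 1: the query.** Fix $M$ as in Lemma E.3. Let $\mathcal P$ be an active pattern with the most variables. It exists by Lemma E.2, and its query is cyclic by Lemma E.3. By Lemma 5.2, it suffices to decide this query on relations with at most $n$ rows.

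Put $s=s_0+|\mathcal P|$. Every strict refinement $\mathcal P'$ of $\mathcal P$ has more variables, so it is inactive. By Lemma C.3, there are $\kappa,\gamma>0$ such that, for all small $\eta$ and all such $\mathcal P'$,

$$\Pr[|G_{\mathcal P}|\ge\eta^s]\ge\kappa,\qquad\Pr[|G_{\mathcal P'}|\ge\eta^{s+1}]\le\eta^\gamma.\tag{9}$$

Set $\eta=n^{-C_3}$, with an integer $C_3$ so large that $n^k(\eta+\eta^\gamma)\to0$.

**Step 2: the points.** Draw $y,h\in\mathbb B$ uniformly. For each variable $v$ and each value $\xi$ that it takes, draw an independent uniform $t_{v,\xi}\in[-1,1]$. Represent $c$ and the image of $L$ with the first body at the origin.

For $l=0,\dots,M$, build an instance in which each row $\omega$ of relation $a$ becomes the point

$$c_a+\eta^2\sum_{v\text{ in relation }a}t_{v,\omega(v)}(w_v)_a+\eta^3\big(L(y+lh)\big)_a.$$

Give this point an independent random sign in $q^{(a)}$, the same for all $l$, and zero in the other charge vectors. Let $E_l$ be the energy, and let $\Sigma=\sum_l(-1)^{M-l}\binom MlE_l$. Accept if $|\Sigma|\ge\eta^s/2$.

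**Step 3: correctness.** Fix one row from each relation. Split each block of $\mathcal P$ according to the values that these rows give to its variable. This defines a refinement $\mathcal P'$, and $\mathcal P'=\mathcal P$ exactly when the rows solve the query. The rows contribute to $\Sigma$ the product of their signs times a random variable distributed as $G_{\mathcal P'}$.

If there is no solution, (9) and a union bound give $|\Sigma|\le n^k\eta^{s+1}=o(\eta^s)$ with probability $1-o(1)$.

If there is a solution, its term has modulus at least $\eta^s$ with probability at least $\kappa$. Condition on the points and on all signs except its own $k$. Multiplying $\Sigma$ by these $k$ signs and averaging over them isolates that term's coefficient. So at least one of the $2^k$ choices gives $|\Sigma|\ge\eta^s$, and we accept with probability at least $\kappa2^{-k}$. We repeat a constant number of times and accept if any run accepts.

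**Step 4: rounding.** Given $h$ and the $t_{v,\xi}$, each of the $O(n^k)$ relevant configurations is uniform in an ellipsoid. That ellipsoid contains a ball of radius $n^{-O(1)}$ and lies within distance $n^{O(1)}$ of the origin. By Fact C.2, with probability $1-o(1)$ all these configurations satisfy $|Q|\ge n^{-O(1)}$.

By (4) and Cauchy's estimate, $F$ is then $n^{O(1)}$-Lipschitz on a ball of radius $n^{-O(1)}$ around each. For large $C$, rounding to $C\log n$ bits and allowing energy error $n^{-C}$ changes $\Sigma$ by at most $\eta^s/10$.

The rounded points need only $O(\log n)$ bits of each random number and of $c(\eta)$. Since $c$ is a fixed semialgebraic curve with algebraic coefficients, bisection computes these bits of $c(\eta)$ in polylogarithmic time. ∎

*Proof of Corollary 5.4.* A continuous potential that equals a regular one almost everywhere is itself regular. So the second claim follows from Theorem E.4.

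For the first claim, halve $\theta$, which makes $\Phi$ locally bounded on $\mathcal C$. The description of the extension in Step 1 of Lemma E.1 shows that $\Phi$ is semialgebraic. Its supremum over the compact set $\{x:1/t\le r_e\le t\text{ for all }e\}$ is therefore $t^{O(1)}$, by Fact C.1.

Bisection on the defining formula of $F$ evaluates it in time polynomial in the number of bits. Hence Theorem D.5 and Remark D.6 apply. The components of $\nabla_aF$ are also regular and semialgebraic, so the same argument gives the forces. ∎
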